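# Randomized Asymmetric Chain of LoRA: A Pathwise Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) fine-tunes a large model by training two thin matrices in place of each weight matrix. Malinovsky et al. (2024) introduced a variant, RAC-LoRA, and proved that with gradient descent updates it converges at the rate $\mathcal O(1/T)$ on smooth non-convex losses, and linearly under the Polyak–Łojasiewicz condition. We prove both results with the same assumptions and constants. The non-convex proof takes three displayed lines: we integrate the slope of the loss along the path of the iterates, and average over the randomness only at the end. It needs no auxiliary lemma, no conditional expectation and no recursion for the expected loss. The mechanism is still the classical descent argument, so the saving for gradient descent is modest. The saving is larger for random reshuffling, stochastic gradient descent and federated learning, where our short, self-contained proofs also remove a restriction on the sketch distribution and an exponential factor.

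## 1 Introduction

Large pre-trained models are usually adapted to a new task by further training. Updating every weight is expensive, so practical methods restrict the form of the update. A convergence theorem for such a method should explain how much progress the restriction costs.

### 1.1 Low-Rank Adaptation (LoRA)

LoRA (Hu et al., 2021) replaces a pre-trained matrix $W^0\in\mathbb R^{m\times n}$ by

$$W=W^0+\frac{\alpha}{r}BA,\qquad B\in\mathbb R^{m\times r},\quad A\in\mathbb R^{r\times n},$$

where $r$ is a small rank and $\alpha>0$ sets the scale. Chain of LoRA (Xia et al., 2024) applies several such updates in succession. Asymmetric LoRA (Zhu et al., 2024) draws one factor at random and trains the other.

### 1.2 Chains of Random Projections

RAC-LoRA, proposed by Malinovsky et al. (2024), combines these two ideas. We cite that paper as [M24]; see also Malinovsky (2026). With one Gradient Descent (GD) step per block, the method becomes

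$$W^{t+1}=W^t-\gamma H^t\nabla f(W^t),\tag{1}$$

where the $H^t$ are independent copies of a random orthogonal projection matrix $H$. Sokolov et al. (2025) extend the framework by also choosing at random which factor is trained.

Iteration (1) has a longer history. Coordinate projections give randomized coordinate descent (Nesterov, 2012), which Karimi et al. (2016) analyze under the Polyak–Łojasiewicz (PL) condition. The smallest eigenvalue of an expected projection governs the methods of Gower and Richtárik (2015). Kozak et al. (2020, Corollary 1 and Theorem 3) obtain the PL and non-convex rates for projections of fixed rank whose mean is a multiple of the identity.

## 2 Problem Formulation and Summary of Contributions

### 2.1 Problem Formulation

Given a loss $f:\mathbb R^{m\times n}\to\mathbb R$, the fine-tuning problem is

$$\min_{\Delta W\in\mathbb R^{m\times n}}f(W^0+\Delta W).$$

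We use the trace inner product and the Frobenius norm, and write

$$f^\star=\inf f,\qquad \delta_0=f(W^0)-f^\star,\qquad \lambda=\lambda_{\min}(\mathbb E[H]),\qquad \Lambda=\lambda_{\max}(\mathbb E[H]).$$

### 2.2 What the Existing Proofs Rely On

The main result of [M24] is its Theorem 5.3, together with the PL version, Theorem 5.5. Its appendices treat three further settings.

- For GD, the simplest earlier proof we know is the standard one for coordinate descent, which [M24] follows. It invokes the quadratic upper bound for smooth functions, conditions on $W^t$, removes the conditioning by the tower property, and sums a recursion for $\mathbb E[f(W^t)]$.
- For Random Reshuffling (RR), the proof compares an epoch with the full gradient, although the epoch can only move in the range of $H^t$. This produces the factor $\lambda-\Lambda/4$, which need not be positive.
- For Stochastic Gradient Descent (SGD) and federated learning, the recursion is solved with the exponential weights of Khaled and Richtárik (2020). The federated proof imports two further lemmas.

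### 2.3 Contributions

- **A pathwise proof.** We prove Theorems 5.3 and 5.5 of [M24] exactly as stated. The whole proof is Appendix A, which depends on no other appendix and no cited result. The optimization part of the argument holds for every sequence of projections. Probability enters only through the mean of a quadratic form.
- **Extent of the simplification.** For Theorem 5.3 we dispense with the imported upper bound, the conditioning and the recursion in expectation. We do not claim a different mechanism. Our integration is the one that proves the usual descent lemma (Nesterov, 2004). Arguing for each realization before averaging is also a known device, used for example by Gratton et al. (2015).

**Other optimizers.** Appendices B–E treat the remaining settings of [M24]; see Table 1. Several of the original statements there need corrections, which we identify where they arise.

**Table 1.** Rates proved in this paper. The tilde hides logarithms, which the constant-stepsize bounds of [M24] also incur.

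| Optimizer | Non-convex | PL | Appendix | Removed from the non-convex analysis |
|---|---|---|---|---|
| GD | $\mathcal O(1/T)$ | linear | A | conditioning and the expected-loss recursion |
| RR | $\mathcal O(1/T^{2/3})$ | $\tilde{\mathcal O}(1/T^2)$ | C | the requirement $\lambda>\Lambda/4$ |
| SGD | $\mathcal O(1/T^{1/2})$ | $\tilde{\mathcal O}(1/T)$ | D | weights and the $T$-dependent stepsize restriction |
| Federated RR | $\mathcal O(1/T^{1/2})$ | $\tilde{\mathcal O}(1/T)$ | E | imported lemmas and the exponential factor |

## 3 A Closer Look at the Convergence Bounds

The regularity of the loss enters through one standard condition.

**Assumption 3.1 (Lipschitz Gradient).** The loss $f$ is $L$-smooth for some $L>0$. That is, it is differentiable and $\|\nabla f(W)-\nabla f(V)\|\le L\|W-V\|$ for all $W,V$.

**An exactly solvable example.** Let $f(W)=\frac L2\|W\|^2$, let $\mathbb E[H]=\lambda I$ with $\lambda>0$, and let $0<\gamma<2/L$. Put $\theta=\gamma(2-L\gamma)$. Iteration (1) reads $W^{t+1}=(I-\gamma LH^t)W^t$, so each step multiplies $\mathbb E\|W^t\|^2$ by $1-\theta L\lambda$. Hence

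$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(W^t)\|^2=\frac{2\delta_0}{\lambda\theta T}\Big(1-(1-\theta L\lambda)^T\Big).\tag{2}$$

At $\gamma=1/L$ we have $\theta=\gamma$. The constant $2$ in Theorem 5.3 below is therefore optimal, and a simpler proof cannot afford to lose any constant factor.

**A sketch outside the existing RR analysis.** In $\mathbb R^2$, let $H$ project onto the first axis with probability $0.9$ and onto the second otherwise. Then $\lambda=0.1>0$, but $\lambda-\Lambda/4<0$. Appendix C covers this distribution.

## 4 Randomized Asymmetric Chain of LoRA (RAC-LoRA)

We recall the method of [M24].

> **Algorithm 1 (RAC-LoRA).** Fix $W^0$, a sketch distribution and one of the two options. For $t=0,\dots,T-1$:
>
> 1. Independently of the past, draw $B_S^t\in\mathbb R^{m\times r}$ (Left Sketch) or $A_S^t\in\mathbb R^{r\times n}$ (Right Sketch).
> 2. With that factor frozen, train the other one to obtain $\hat A^t$ or $\hat B^t$.
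> 3. Set $W^{t+1}=W^t+\frac\alpha rB_S^t\hat A^t$ or $W^{t+1}=W^t+\frac\alpha r\hat B^tA_S^t$, respectively.

**Reduction to the Left Sketch.** Transposition turns the Right Sketch for $f$ into the Left Sketch for $W\mapsto f(W^\top)$. It preserves all norms and all assumptions in this paper, so we write the proofs for the Left Sketch only.

## 5 Theory

### 5.1 Derivation of the update step

The GD update of [M24] with effective stepsize $\gamma$ is defined by

$$\frac\alpha r\hat A^t=-\gamma\big((B_S^t)^\top B_S^t\big)^\dagger(B_S^t)^\top\nabla f(W^t),$$

where $\dagger$ is the pseudoinverse. Substitution in Step 3 gives (1) with

$$H^t=B_S^t\big((B_S^t)^\top B_S^t\big)^\dagger(B_S^t)^\top.$$

This is the orthogonal projection onto the column space of $B_S^t$. In particular, $\langle X,H^tX\rangle=\|H^tX\|^2$ for every $X\in\mathbb R^{m\times n}$.

### 5.2 Convergence results

We keep the numbering of [M24]. The first assumption says that no direction is missed on average.

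**Assumption 5.1.** The sketch distribution satisfies $\lambda>0$.

**Assumption 5.2.** The infimum $f^\star$ is finite.

**Theorem 5.3.** *Under Assumptions 3.1, 5.1 and 5.2, run RAC-LoRA with GD updates and $0<\gamma\le1/L$. Let $T\ge1$, and draw $\widetilde W^T$ uniformly from $W^0,\dots,W^{T-1}$. Then*

$$\mathbb E\|\nabla f(\widetilde W^T)\|^2\le\frac{2\,(f(W^0)-f^\star)}{\lambda\gamma T}.$$

The rate becomes linear when the gradient controls the optimality gap.

**Assumption 5.4 (PL condition).** For some $\mu>0$ and all $W$, we have $\|\nabla f(W)\|^2\ge2\mu(f(W)-f^\star)$.

**Theorem 5.5.** *If Assumption 5.4 also holds, the same iterates satisfy, for every $T\ge0$,*

$$\mathbb E[f(W^T)]-f^\star\le(1-\gamma\mu\lambda)^T\,(f(W^0)-f^\star).$$

Both theorems are proved in Appendix A. The idea is that the iterates trace a polygonal path. The loss falls by at least $\frac\gamma2\|H^t\nabla f(W^t)\|^2$ along its $t$-th edge, and by at most $\delta_0$ in total. On average, a fresh projection retains at least a fraction $\lambda$ of the squared gradient norm.

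## 6 Conclusion

The main theorem for RAC-LoRA follows from one integral along the path of the iterates and one expectation of a quadratic form. For the stochastic variants, the analysis becomes short once each block is compared with the projected gradient and the weighted summation is replaced by a direct induction.

## References

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

K. Emmanouilidis. Random reshuffling: General analysis and improved rates. arXiv:2612.42798, 2027.

R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM Journal on Matrix Analysis and Applications*, 36(4), 2015.

S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM Journal on Optimization*, 25(3), 2015.

E. J. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.

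H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

A. Khaled and P. Richtárik. Better theory for SGD in the nonconvex world. arXiv:2002.03329, 2020.

D. Kozak, S. Becker, A. Doostan, and L. Tenorio. A stochastic subspace approach to gradient-free optimization in high dimensions. arXiv:2003.02684, 2020.

J. Li. Centered permutation prefixes for SGD with random reshuffling: Sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578, 2026.

G. Malinovsky. Theoretical foundations of communication-efficient, robust, and practical distributed and federated optimization. arXiv:2608.06563, 2026.

[M24] G. Malinovsky, U. Michieli, H. A. A. K. Hammoud, T. Ceritli, H. Elesedy, M. Ozay, and P. Richtárik. Randomized asymmetric chain of LoRA: The first meaningful theoretical framework for low-rank adaptation. arXiv:2410.08305, 2024.

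G. Malinovsky, K. Mishchenko, and P. Richtárik. Server-side stepsizes and sampling without replacement provably help in federated optimization. arXiv:2201.11066, 2022.

K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.

Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2), 2012.

I. Sokolov, A. Sadiev, Y. Demidovich, F. S. Al-Qahtani, and P. Richtárik. Bernoulli-LoRA: A theoretical framework for randomized low-rank adaptation. arXiv:2508.03820, 2025.

W. Xia, C. Qin, and E. Hazan. Chain of LoRA: Efficient fine-tuning of language models via residual learning. arXiv:2401.04151, 2024.

J. Zhu et al. Asymmetry in low-rank adapters of foundation models. arXiv:2402.16842, 2024.

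# Appendix

## A Analysis of RAC-LoRA with Gradient Descent

Write $G^t=\nabla f(W^t)$ and $D^t=H^tG^t$. Since $\|G^{t+1}\|\le(1+L\gamma)\|G^t\|$, each random variable below is bounded.

### A.1 Proof of Theorem 5.3

Along the edge $W^t-sD^t$, $0\le s\le\gamma$, Cauchy–Schwarz and Assumption 3.1 show that the loss falls at the rate

$$\langle\nabla f(W^t-sD^t),D^t\rangle\ \ge\ \langle G^t,D^t\rangle-Ls\|D^t\|^2\ =\ (1-Ls)\|D^t\|^2.\tag{3}$$

Since $\int_0^\gamma(1-Ls)\,ds\ge\gamma/2$, integrating along the whole path gives, for every realization,

$$f(W^0)-f^\star\ \ge\ f(W^0)-f(W^T)\ \ge\ \frac\gamma2\sum_{t=0}^{T-1}\|D^t\|^2.\tag{4}$$

The matrices $H^t$ and $G^t$ are independent, so

$$\mathbb E\|D^t\|^2=\mathbb E\langle G^t,H^tG^t\rangle=\mathbb E\langle G^t,\mathbb E[H]\,G^t\rangle\ \ge\ \lambda\,\mathbb E\|G^t\|^2.\tag{5}$$

The right side of (4) therefore has mean at least $\frac12\lambda\gamma T\,\mathbb E\|\nabla f(\widetilde W^T)\|^2$. ∎

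### A.2 Proof of Theorem 5.5

Put $\delta_t=\mathbb E[f(W^t)]-f^\star\ge0$. Integrate (3) over one edge, then use (5) and Assumption 5.4:

$$\delta_{t+1}\le\delta_t-\tfrac12\gamma\lambda\,\mathbb E\|G^t\|^2\le(1-\gamma\mu\lambda)\,\delta_t.$$

If $1-\gamma\mu\lambda\ge0$, iterate. Otherwise this inequality forces $\delta_t=0$ for every $t\ge0$, and the claim is immediate. ∎

**Remark.** The integral of $1-Ls$ equals $\theta/2$, where $\theta=\gamma(2-L\gamma)$. Both theorems thus hold for all $0<\gamma<2/L$, with $\theta$ replacing $\gamma$ in the bounds. On the quadratic of Section 3, the first bound is then asymptotically exact by (2), and the second is an equality with $\mu=L$.

## B Tools for the Stochastic Variants

From now on, Assumptions 3.1, 5.1 and 5.2 are in force. Data are sampled afresh in each block, independently of the sketches. We write

$$\delta_t=\mathbb E[f(W^t)]-f^\star,\qquad\rho_t=\mathbb E\|\nabla f(W^t)\|^2,\qquad D^t=H^t\nabla f(W^t).$$

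The computation (5) applies to any square-integrable $X$ independent of $H^t$, and gives

$$\lambda\,\mathbb E\|X\|^2\le\mathbb E\|H^tX\|^2\le\Lambda\,\mathbb E\|X\|^2.\tag{6}$$

For any direction $V=H^tV$, we have $\langle\nabla f(W^t-sV),V\rangle\ge\langle D^t,V\rangle-Ls\|V\|^2$, as in (3). Integrating over $0\le s\le h$ gives

$$f(W^t-hV)\le f(W^t)-h\langle D^t,V\rangle+\tfrac12Lh^2\|V\|^2.\tag{7}$$

For any $L$-smooth $\psi$ bounded below, the same integration along a full gradient step of size $1/L$ gives

$$\|\nabla\psi(W)\|^2\le2L\,(\psi(W)-\inf\psi).\tag{8}$$

In the PL statements we may therefore assume $\mu\le L$, since otherwise $f$ is constant.

The first lemma replaces the weighted summation of Khaled and Richtárik (2020, Lemma 2 and Theorem 2). It has $1+aT$ where their argument gives $(1+a)^T$. We know of no earlier source for this induction, although it is elementary. Part (ii) is standard.

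**Lemma B.1.** *Let nonnegative sequences satisfy $\delta_{t+1}\le(1+a)\delta_t-b\rho_t+c$, where $a,c\ge0$ and $b>0$.*

*(i) For $T\ge1$,*

$$\min_{t<T}\rho_t\le\frac{(1+aT)\,\delta_0}{bT}+\frac cb.$$

*If $a=0$, the same bound holds for the average of $\rho_0,\dots,\rho_{T-1}$.*

*(ii) If $\rho_t\ge2\mu\delta_t$ for all $t$, and $0<q\le\min\{1,\,2\mu b-a\}$, then $\delta_T\le(1-q)^T\delta_0+c/q$.*

*Proof.* (i) Put $\varepsilon=b\min_{t<T}\rho_t-a\delta_0-c$. We must show $\varepsilon\le\delta_0/T$, so assume $\varepsilon>0$. For $t<T$, the inequality $\delta_t\le\delta_0$ implies $\delta_{t+1}\le\delta_t-\varepsilon$. By induction, $0\le\delta_T\le\delta_0-T\varepsilon$. When $a=0$, summing the recursion bounds the average.

(ii) Iterate $\delta_{t+1}\le(1-q)\delta_t+c$. ∎

The second lemma is a projected form of the usual bound for biased gradients (compare Ajalloeian and Stich, 2020).

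**Lemma B.2.** *Let $W^{t+1}=W^t-h(D^t+Z+R)$ with $0<h\le1/L$. Suppose that $Z=H^tZ$ and $R=H^tR$ are square-integrable, and that $\mathbb E[Z\mid W^t,H^t]=0$. Then*

$$\delta_{t+1}\le\delta_t-\frac h2\,\mathbb E\|D^t\|^2+\frac h2\Big((1-Lh)\,\mathbb E\|R\|^2+Lh\,\mathbb E\|Z+R\|^2\Big).$$

*Proof.* Expanding (7) gives

$$\frac{f(W^{t+1})-f(W^t)}h\le-\Big(1-\frac{Lh}2\Big)\|D^t\|^2-(1-Lh)\langle D^t,Z+R\rangle+\frac{Lh}2\|Z+R\|^2.$$

Now use $\mathbb E\langle D^t,Z\rangle=0$ and $-2\langle D^t,R\rangle\le\|D^t\|^2+\|R\|^2$. ∎

The third lemma restates the classical variance formula for sampling without replacement (compare Mishchenko et al., 2020, Lemma 1).

**Lemma B.3.** *Arrange fixed matrices $X_1,\dots,X_N$, with mean $\bar X$, in uniformly random order. Let $Y_i$ be the sum of the first $i$. Then $\varphi(i)=\mathbb E\|Y_i\|^2/i$ is affine on $\{1,\dots,N\}$, with*

$$\varphi(1)=\frac1N\sum_{k}\|X_k\|^2,\qquad\varphi(N)=N\|\bar X\|^2.$$

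*Proof.* By symmetry, the expansion of $\mathbb E\|Y_i\|^2$ has $i$ equal diagonal terms and $i(i-1)$ equal off-diagonal terms. Their values do not depend on $i$. The endpoint values are immediate. ∎

## C Analysis of RAC-LoRA with Random Reshuffling

Let $f=\frac1N\sum_{i=1}^Nf_i$. Block $t$ draws a uniform permutation $(\pi_0,\dots,\pi_{N-1})$ and computes

$$W_0=W^t,\qquad W_{i+1}=W_i-\gamma H^t\nabla f_{\pi_i}(W_i),\qquad W^{t+1}=W_N.$$

We assume that each $f_i$ is $L$-smooth. The proof in [M24] also uses this, although its statement mentions only the smoothness of $f$.

Viewing an epoch as a gradient step plus a residual is standard (Mishchenko et al., 2020; Emmanouilidis, 2027, Section 2.2). Without projections, a residual bound of the following form appears in Li (2026, Lemma 4.4).

**Lemma C.1.** *Fix $W^t$ and $H^t$, and let $0<\gamma\le\frac1{2LN}$. Then $W_N=W^t-\gamma N(D^t+R)$, where $R=H^tR$ and*

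$$\mathbb E_\pi\|R\|^2\le L^2\gamma^2(N-1)\Big(N\|D^t\|^2+\frac1N\sum_{i=1}^N\|H^t\nabla f_i(W^t)\|^2\Big).$$

*Proof.* Put

$$Y_i=\sum_{k<i}H^t\nabla f_{\pi_k}(W^t),\qquad R_i=H^t\big(\nabla f_{\pi_i}(W_i)-\nabla f_{\pi_i}(W^t)\big),\qquad S=\sum_{i<N}\|R_i\|.$$

Then $W_i-W^t=-\gamma(Y_i+\sum_{k<i}R_k)$, so $R=\frac1N\sum_{i<N}R_i$. Smoothness gives $\|R_i\|\le L\gamma(\|Y_i\|+S)$. Summing over $i<N$ and using $L\gamma N\le\frac12$ yields $S\le2L\gamma\sum_{i=1}^{N-1}\|Y_i\|$.

By Cauchy–Schwarz, for every permutation,

$$\|R\|^2\le\frac{S^2}{N^2}\le\frac{4L^2\gamma^2}{N^2}\cdot\frac{N(N-1)}2\sum_{i=1}^{N}\frac{\|Y_i\|^2}{i}.$$

By Lemma B.3, the last sum has mean $\frac N2(\varphi(1)+\varphi(N))$. ∎

**Theorem C.2.** *Suppose that each $f_i$ is $L$-smooth, that $\frac1N\sum_i\|\nabla f_i(W)-\nabla f(W)\|^2\le\sigma^2$ for all $W$, and that $0<\gamma\le\frac1{2LN}$. Then*

$$\mathbb E\|\nabla f(\widetilde W^T)\|^2\le\frac4{3\lambda}\Big(\frac{2\delta_0}{\gamma NT}+\Lambda L^2\gamma^2N\sigma^2\Big).$$

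*Under Assumption 5.4, also*

$$\delta_T\le\Big(1-\frac34\gamma N\mu\lambda\Big)^T\delta_0+\frac{2\Lambda L^2\gamma^2N\sigma^2}{3\mu\lambda}.$$

*Proof.* The average in Lemma C.1 equals

$$\|D^t\|^2+\frac1N\sum_i\big\|H^t\big(\nabla f_i(W^t)-\nabla f(W^t)\big)\big\|^2.$$

With (6), this gives $\mathbb E\|R\|^2\le\frac14\mathbb E\|D^t\|^2+\Lambda L^2\gamma^2N\sigma^2$. Apply Lemma B.2 with $h=\gamma N$ and $Z=0$, and then (6):

$$\delta_{t+1}\le\delta_t-\tfrac38\gamma N\lambda\,\rho_t+\tfrac12\Lambda L^2\gamma^3N^2\sigma^2.$$

Both claims follow from Lemma B.1 with $a=0$. ∎

Theorems D.2 and D.3 of [M24] have $\lambda-\Lambda/4$ where we have $3\lambda/4$. Our factor is never smaller and is always positive. The noise term in their Theorem D.3 also omits the factor $1/\mu$ that arises from summing the geometric series.

Stepsizes of order $T^{-1/3}$ and $(\log T)/T$, with suitable constants, give the rates in Table 1.

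## D Analysis of RAC-LoRA with SGD

Here $W^{t+1}=W^t-\gamma H^tg(W^t)$ for a stochastic gradient $g$. Like [M24], we use the model of Khaled and Richtárik (2020).

**Assumption D.1 (Expected smoothness).** There are $A_1,B_1,C_1\ge0$ such that, for all $W$,

$$\mathbb E[g(W)]=\nabla f(W),\qquad\mathbb E\|g(W)\|^2\le2A_1(f(W)-f^\star)+B_1\|\nabla f(W)\|^2+C_1.$$

**Theorem D.2.** *Let Assumption D.1 hold, and let $\gamma>0$ satisfy $\gamma L\Lambda B_1\le\lambda$. Then*

$$\min_{t<T}\rho_t\le\frac{2\delta_0}{\lambda\gamma T}+\frac{\gamma L\Lambda}{\lambda}\,(2A_1\delta_0+C_1).$$

*If also Assumption 5.4 holds, $\gamma L\Lambda(A_1/\mu+B_1)\le\lambda$ and $\gamma\mu\lambda\le1$, then*

$$\delta_T\le(1-\gamma\mu\lambda)^T\delta_0+\frac{\gamma L\Lambda C_1}{2\mu\lambda}.$$

*Proof.* Take $V=H^tg(W^t)$ and $h=\gamma$ in (7). Unbiasedness gives $\mathbb E\langle D^t,V\rangle=\mathbb E\|D^t\|^2$. By (6),

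$$\delta_{t+1}\le\delta_t-\gamma\lambda\rho_t+\tfrac12L\Lambda\gamma^2\,(2A_1\delta_t+B_1\rho_t+C_1).$$

All terms are finite by induction, since $\rho_t\le2L\delta_t$ by (8). This is the recursion of Lemma B.1 with

$$a=L\Lambda A_1\gamma^2,\qquad b=\gamma\lambda-\tfrac12L\Lambda B_1\gamma^2,\qquad c=\tfrac12L\Lambda C_1\gamma^2.$$

The first stepsize condition gives $b\ge\gamma\lambda/2$, and part (i) applies. The PL conditions give $2\mu b-a\ge\gamma\mu\lambda$, and part (ii) applies with $q=\gamma\mu\lambda$. ∎

Theorem E.2 of [M24] additionally requires $\gamma^2L\Lambda A_1T\le1$. Under that condition, our first bound implies theirs with the constant $4$ in place of $6$.

Our second bound is the one reached at the end of their proof of Theorem E.3. Their printed statement omits its noise term, and allows twice the $B_1$-dependent stepsize that the proof uses.

Stepsizes of order $T^{-1/2}$ and $(\log T)/T$, with suitable constants, give the rates in Table 1.

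## E Federated Learning Setting

There are $M$ clients, and

$$f=\frac1M\sum_{j=1}^Mf_j,\qquad f_j=\frac1N\sum_{i=1}^Nf_{j,i}.$$

Every $f_{j,i}$ is assumed $L$-smooth and bounded below. In round $t$ of Fed-RAC-LoRA, the server draws one sketch and, independently, a uniform cohort $S^t$ of $C$ clients. Each client $j\in S^t$ runs the epoch of Appendix C on $f_j$, starting at $W^t$ and ending at $W_{j,N}$. With server stepsize $\eta$, the new model is

$$W^{t+1}=W^t-\frac\eta C\sum_{j\in S^t}\frac{W^t-W_{j,N}}{\gamma N}.$$

Without the sketch, this is the method of Malinovsky et al. (2022). Heterogeneity is measured by the nonnegative numbers

$$\Delta^\star=f^\star-\frac1M\sum_j\inf f_j,\qquad\bar\Delta=f^\star-\frac1{MN}\sum_{j,i}\inf f_{j,i}.$$

We also set

$$\kappa=\frac{M-C}{C\max\{M-1,1\}},\qquad K=2\Lambda L^2(L\gamma^2N^2+\eta\kappa),\qquad Q=K\Delta^\star+2\Lambda L^3\gamma^2N\bar\Delta.$$

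**Theorem E.1.** *If $0<\gamma\le\frac1{2LN}$ and $0<\eta\le\frac1L$, then*

$$\min_{t<T}\rho_t\le\frac{2(1+\eta KT)\,\delta_0}{\lambda\eta T}+\frac{2Q}\lambda.$$

*If also Assumption 5.4 holds and $K<\mu\lambda$, then*

$$\delta_T\le\big(1-\eta(\mu\lambda-K)\big)^T\delta_0+\frac Q{\mu\lambda-K}.$$

*Proof.* The round has the form $W^{t+1}=W^t-\eta(D^t+Z+R)$. Here $R$ is the cohort average of the residuals in Lemma C.1, and

$$Z=\frac1C\sum_{j\in S^t}\big(H^t\nabla f_j(W^t)-D^t\big)$$

has mean zero given $W^t$ and $H^t$. Lemma B.2, the bound $\|Z+R\|^2\le2\|Z\|^2+2\|R\|^2$ and (6) give

$$\delta_{t+1}\le\delta_t-\tfrac12\eta\lambda\rho_t+\eta\,\mathbb E\|R\|^2+L\eta^2\,\mathbb E\|Z\|^2.\tag{9}$$

By (6) and (8),

$$\frac1M\sum_j\mathbb E\|H^t\nabla f_j(W^t)\|^2\le2\Lambda L(\delta_t+\Delta^\star),\qquad\frac1{MN}\sum_{j,i}\mathbb E\|H^t\nabla f_{j,i}(W^t)\|^2\le2\Lambda L(\delta_t+\bar\Delta).$$

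Convexity of the squared norm and Lemma C.1 now yield

$$\mathbb E\|R\|^2\le2\Lambda L^3\gamma^2(N-1)\big(N(\delta_t+\Delta^\star)+\delta_t+\bar\Delta\big)\le2\Lambda L^3\gamma^2\big(N^2(\delta_t+\Delta^\star)+N\bar\Delta\big).$$

To bound $Z$, fix $W^t$ and $H^t$, and apply Lemma B.3 to the $M$ centered matrices $H^t\nabla f_j(W^t)-D^t$. Since $\varphi(M)=0$, the mean of $\|Z\|^2$ over cohorts is $\varphi(C)/C=\kappa\varphi(1)$. A variance is at most the corresponding second moment, so

$$\mathbb E\|Z\|^2\le2\kappa\Lambda L(\delta_t+\Delta^\star).$$

Substituting both estimates in (9) gives

$$\delta_{t+1}\le(1+\eta K)\delta_t-\tfrac12\eta\lambda\rho_t+\eta Q.$$

Lemma B.1 gives both claims, with $q=\eta(\mu\lambda-K)$ in part (ii). ∎

Theorem F.2 of [M24] has $1-\lambda$ in its denominators, whereas the last recursion in its proof leads to $\lambda$. The printed version fails on the quadratic of Section 3. Take $M=N=C=1$, $\eta=1/(8L)$ and $T=100$, and let $\gamma,\lambda\to0$. Its left side then tends to $2L\delta_0$ and its right side to $0.32L\delta_0$.

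With $\lambda$ restored, their bound is at least twice ours, by Bernoulli's inequality and $\Lambda\le1$. Their PL statement, Theorem F.3, still contains an iterate on its right side, and our second bound replaces it.

Taking both stepsizes of order $T^{-1/2}$, or of order $(\log T)/T$ with suitable constants, gives the rates in Table 1.
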